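# Reweighting Stale Rollouts: A Sharp Second Moment–Bias Tradeoff and Product Weighting

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous reinforcement learning trains language models on rollouts from outdated policies. The importance weights that correct for this must be limited to control the second moment of the update. He et al. (2026) cap the importance mass of each group of $G$ responses. This inflates the second-moment guarantee by a factor $1+\epsilon$ and leaves a bias $\beta$ with $\epsilon\beta\le\chi^2/(4G)$, where $\chi^2$ measures the policy mismatch. We determine the best possible tradeoff. For a mini-batch of $M$ responses with bounded ratios, it is

$$\epsilon+2\beta=(1+o(1))\,\frac{\chi^2}{4M}.$$

The lower bound holds at every pair of policies and for every rule that computes its weights from the sample. A closed-form rule, product weighting, attains it. Without any bound on the ratios, this rule has $\epsilon=0$ and is optimal up to a universal constant. The factor $\epsilon^{-2}$ in the squared-bias bound of He et al. is unavoidable within their class of estimators. Product weighting replaces it by $1/\log^2M$, both there and in their convergence guarantee, and no rule has a squared-bias coefficient of smaller order.

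## 1 Introduction

Group-based methods such as GRPO (Shao et al., 2024) improve a language model by sampling several responses per prompt and reinforcing the better ones. In an **asynchronous** system, the policy has changed by the time these responses reach the learner. Importance sampling removes the resulting bias, but its second moment is unbounded as the policies separate.

He et al. (2026) bound the convergence error by the second moment and the squared bias of the update. They then fix a second-moment guarantee and minimize a bias bound over a class of capped weights. The minimizer, group mass capping (GMC), improves the coefficient of the delay term from $O(\epsilon^{-4})$ for TIC-GRPO (Pang et al., 2025) to $O(\epsilon^{-2})$. They leave more general weighting rules to future work. We ask:

*Among all weighting rules with a given second-moment guarantee, how small can the bias be?*

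Our contributions are as follows.

- **A lower bound at every pair of policies.** The bias of every sample-based rule is bounded below through an explicit Hellinger affinity (Theorem 1). The bound covers signed weights, mixed delays and weights that couple different groups. It extends to nonlinear gradient estimators (Proposition 1).
- **Product weighting.** We give a rule that matches the lower bound, including its leading constant when the ratios are bounded (Theorem 2). This also determines the least inflation that permits zero bias (Corollary 1).
- **An exact characterization under full knowledge.** For rules that know the distribution of the ratios, we characterize all achievable expectations. Unbiased estimation is possible exactly when a pass@$G$ condition holds (Theorem 3).
- **Convergence without a threshold.** Product weighting has delay term $O(\eta^4\bar\tau_4/\log^2M)$ at $\epsilon=0$ (Theorem 4). Within the capped class, the factor $\epsilon^{-2}$ in the squared bias cannot be removed (Proposition 2).

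**Related Work.** Appendix A gives a fuller discussion. Apart from He et al., the closest results are lower bounds for individually bounded weights (Li et al., 2026) and minimax rates for approximate rejection sampling (Block and Polyanskiy, 2023). Neither optimizes bias under a second-moment constraint. **To our knowledge, the optimal tradeoff was not previously known, even up to constants.**

## 2 Preliminaries

### 2.1 Mini-batches of stale rollouts

A mini-batch has $B\ge1$ groups of $G\ge3$ responses, and $M=BG$. A *configuration* specifies, for each group $b$, a current distribution $\pi_b$ and a behavior distribution $\mu_b$ with a common finite support $\mathcal Y_b$. Groups may have different prompts and delays.

We regard the sets $\mathcal Y_b$ as disjoint subsets of an infinite set of labels, with union $\mathcal Y$. Put $\pi=\frac1B\sum_b\pi_b$, $\mu=\frac1B\sum_b\mu_b$ and $\rho=\pi/\mu$. The responses $y_1,\dots,y_M$ are independent, with $G$ drawn from each $\mu_b$. Each ratio $\rho_i=\rho(y_i)$ has mean one. We use three measures of mismatch:

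$$\chi^2=\mathbb E_\mu(\rho-1)^2,\qquad D=\mathbb E_\pi\log\rho,\qquad \Delta=\mathbb E_\mu\frac{(\rho-1)^2}{\max\{M,\rho\}-1}.$$

Responses have length $T$ and rewards $r_i\in[0,R]$. Let $s_i=\nabla\log\pi_\theta(y_i\mid x)$ be the score. Let $\widehat A_i$ be $r_i$ minus the mean of the other rewards in its group. Weights $W_1,\dots,W_M$ define the update direction

$$g=\frac1T\sum_{i=1}^MW_i\,s_i\,\widehat A_i.\tag{1}$$

Ordinary importance sampling uses $W_i=\rho_i/M$, and we denote its update by $g^{\rm IS}$.

### 2.2 Weighting rules, stability and bias

**Definition 1 (Stability and bias).** A weighting rule assigns real, possibly random, weights to the mini-batch. It is *$\epsilon$-stable at a configuration*, where $\epsilon\ge0$, if

$$\mathbb E\Big(\sum_iW_i\,v(y_i)\Big)^2\le(1+\epsilon)\,\mathbb E_\pi v^2\qquad\text{for all }v:\mathcal Y\to\mathbb R.\tag{2}$$

Its *mean measure* is $\nu(y)=\mathbb E\sum_iW_i\mathbf 1\{y_i=y\}$, and its *bias* is $\beta=\sum_y|\nu(y)-\pi(y)|$.

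A rule is *sample-based* if it is a fixed, possibly randomized, function of $(y_i,\rho_i)_{i\le M}$. Such a rule is *$\epsilon$-stable* if (2) holds at every configuration.

On-policy averaging satisfies (2) with $\epsilon=0$, with equality for constant $v$. The mean square on the right matters: the score has mean square $O(T)$, but its squared norm is only bounded by $O(T^2)$.

The *capped class* of He et al. (Definition 1) consists of the rules $W_i=w_i\rho_i/M$ for which $0\le w_i\le1$ and the average of $w_i\rho_i$ in each group is at most $1+\epsilon$. These rules satisfy (2) by Cauchy–Schwarz, which is how their second-moment guarantee is proved. GMC takes $w_i=\min\{1,(1+\epsilon)/\bar\rho_b\}$, where $\bar\rho_b$ is the average ratio in the group. He et al. show that its lost mass, which equals $\beta$, satisfies

$$\beta\le\min\Big\{\frac{\chi^2}{4G\epsilon},\ \frac{D}{\log(1+2\epsilon)}\Big\}.\tag{3}$$

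## 3 The Second Moment–Bias Tradeoff and Product Weighting

### 3.1 A lower bound for all sample-based rules

Define the affinity

$$\Lambda=\prod_{i=1}^M\mathbb E\sqrt{1+\frac{\rho_i-1}{M}}\ \le 1.$$

**Theorem 1 (Lower bound).** *At every configuration, every $\epsilon$-stable sample-based rule satisfies*

$$1-\beta\le\sqrt{1+\epsilon}\;\Lambda.$$

*Consequently $\epsilon+2\beta\ge\Delta/9$. If $\rho\le1+\delta$, then also*

$$\epsilon+2\beta\ge\frac{\chi^2}{4M+3\delta}.$$

Definition 1 allows arbitrary functions $v$. The next proposition shows that actual policy gradients are just as hard to estimate. Both results are proved in Appendix B.

**Proposition 1 (Realization by policies).** *Every configuration is realized by one-token policies with $1$-Lipschitz scores and rewards in $\{0,R\}$. A response consists of $y$ and an independent fair sign, and the following hold.*

1. *For every rule that ignores the signs, some realization makes the bias of (1) have norm exactly $R\beta/2$.*
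2. *Let $\hat g$ be any function of the sampled responses, ratios, rewards and scores. Suppose $\mathbb E\|\hat g\|^2\le(1+\epsilon)\frac{R^2}4\mathbb E_\pi\|s\|^2$ on all such policies. Then every configuration has a realization with $\|\nabla J\|=R/2$ and $\|\mathbb E\hat g\|\le\sqrt{1+\epsilon}\,\Lambda\,\|\nabla J\|$, where $J$ is the expected reward.*

The hypothesis in part 2 is the guarantee that an $\epsilon$-stable rule provides with the constant baseline $R/2$.

### 3.2 Product weighting

To match the lower bound, we rescale each response by a factor that depends only on the *other* responses. Set

$$z_i=\min\{\rho_i,M\},\qquad d_i=\frac{z_i-1}{M-1},\qquad q_i=\frac{z_i}{\sqrt{1+4d_i^2}},\qquad h_i=\sqrt{1-d_i}.$$

The *product weights* are

$$W_i^{\rm P}=\frac{q_i}{M}\prod_{j\ne i}h_j.\tag{4}$$

They use only the ratios, have no tuning parameter, and take $O(M)$ operations to compute.

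**Theorem 2 (Optimality of product weighting).**

1. *The rule $W^{\rm P}$ is $0$-stable, and $\sum_iW_i^{\rm P}\le\sqrt e$ always.*
2. *At every configuration, its bias satisfies*
$$\beta\le\frac72\Delta\le\min\Big\{\frac{7\chi^2}{2(M-1)},\ \frac{7D}{\log M}\Big\}.$$
3. *Suppose $\rho\le1+\delta\le M/2$ and $0\le\epsilon\le\chi^2/(4M)$. The $\epsilon$-stable rule $\sqrt{1+\epsilon}\,W^{\rm P}$ satisfies, with a universal implied constant,*
$$\epsilon+2\beta\le\frac{\chi^2}{4M}\Big(1+O\Big(\frac{1+\delta}{M}\Big)\Big).$$

Together with Theorem 1, this shows that the least possible value of $\epsilon+2\beta$ lies in $[\Delta/9,\,7\Delta]$ at every configuration. For bounded ratios, the optimal tradeoff is asymptotically the line segment from $(\epsilon,\beta)=(0,\chi^2/(8M))$ to $(\chi^2/(4M),0)$.

Under the local overlap condition of He et al., the bias can be made exactly zero.

**Corollary 1 (The cost of zero bias).** *Let $\delta>0$ and $1+\delta\le M/2$. Consider the $\epsilon$-stable sample-based rules that have $\beta=0$ whenever $|\rho-1|\le\delta$. The infimum of the values of $\epsilon$ for which such a rule exists is*

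$$\frac{\delta\min\{\delta,1\}}{4M}\Big(1+O\Big(\frac{1+\delta}M\Big)\Big).$$

*Within the capped class, the least threshold is $\epsilon=\delta$, for all $B$ and $G$.*

Theorem 2 and Corollary 1 are proved in Appendix C. For $\delta=1$ and the batch shape $B=G=8$ used by He et al., the explicit bounds there place the optimal inflation between $0.0038$ and $0.005$. The capped class needs $\epsilon=1$.

### 3.3 Rules that know the configuration

Now allow the rule to depend on the configuration. For $S\subseteq\mathcal Y$, the probability that the mini-batch meets $S$ is

$$\operatorname{hit}(S)=1-\prod_b\big(1-\mu_b(S)\big)^G.$$

**Theorem 3 (Exact characterization).** *Fix a configuration. A signed measure $\nu$ is the mean measure of a rule that is $\epsilon$-stable there if and only if*

$$\sum_{y\in S}\frac{\nu(y)^2}{\pi(y)}\le(1+\epsilon)\operatorname{hit}(S)\qquad\text{for all }S\subseteq\mathcal Y.\tag{5}$$

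*The least bias lies in $[F/2,F]$, where $F=\max_S\{\pi(S)-(1+\epsilon)\operatorname{hit}(S)\}$.*

For one group, this says that zero bias is possible exactly when, for every binary verifier,

$$\text{pass@1 of the current policy}\ \le\ (1+\epsilon)\cdot\text{pass@}G\text{ of the behavior policy}.$$

**Corollary 2 (A limit for every rule).** *For each $\epsilon\ge0$, there are configurations with arbitrarily small $D>0$ at which every $\epsilon$-stable rule has*

$$\beta\ge\max\Big\{\frac{\chi^2}{8(1+\epsilon)M},\ \frac{D}{4\log(2(1+\epsilon)M)}\Big\}.$$

Both results are proved in Appendix D. Thus, for $\epsilon\le1$, even full knowledge improves the worst-case coefficients in Theorem 2(2) by at most a constant factor.

*Remark 1 (The price of using only the sample).* Suppose $B=1$ and $|\rho-1|\le1/2$. With $p=\mu(S)$,

$$\pi(S)\le\min\{3p/2,\,(1+p)/2\}\le1-(1-p)^2\le\operatorname{hit}(S).$$

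A rule that knows the configuration therefore achieves $\epsilon=\beta=0$. In this case, the entire cost in Theorem 1 comes from having to choose the weights from the sample alone.

## 4 Convergence Analysis

### 4.1 Convergence guarantee for product weighting

The learner takes steps $\theta_{n+1}=\theta_n+\eta g_n$. Group $b$ at step $n$ was generated under $\theta_{n-\tau_n^{(b)}}$. Let $\mathcal F_n^-$ be the history before this mini-batch, and let $\mathcal H_n$ also contain its prompts and delays. Write $\mathcal A$ for the vocabulary, $J^\star=\sup J$, and $\bar\tau_4=\frac1{NB}\sum_{n<N}\sum_b\mathbb E(\tau_n^{(b)})^4$.

**Assumption 1 (He et al., Assumptions 1–3).**

- Token scores are $L$-Lipschitz in $\theta$, and all token probabilities met during training are at least $1/\mathcal C$.
- Given $\mathcal H_n$, each group is an i.i.d. sample from its behavior policy. Also, $\mathbb E[g_n^{\rm IS}\mid\mathcal F_n^-]=\nabla J(\theta_n)/T$.
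- Conditioning on $\tau_n^{(b)}=t$ does not change $\mathbb E\|\theta_n-\theta_{n-t}\|^2$.

If the groups are independent given $\mathcal H_n$, we apply (4) to the whole mini-batch. Otherwise we apply it within each group, average the group updates, and read $M$ as $G$ below.

**Theorem 4 (Convergence under delay).** *Under Assumption 1, the update (1) with product weights satisfies, for all $\eta>0$ and $N\ge1$,*

$$\frac1N\sum_{n<N}\mathbb E\|\nabla J(\theta_n)\|^2\le\frac{2T(J^\star-\mathbb EJ(\theta_0))}{\eta N}+c_1\eta+c_2\frac{\eta^4\bar\tau_4}{\log^2M},$$

*where $c_1=2TL^2R^3\log|\mathcal A|\,(2\log|\mathcal A|+1)$ and $c_2=267\,T^3L^5R^6\log|\mathcal A|\log^2\mathcal C$. If $|\rho-1|\le\delta$ throughout training, then $\log M$ may be replaced by $(M-1)/(1+\delta)$.*

The proof is in Appendix E. Tuning $\eta$ gives the rate $O\big(N^{-1/2}+(\bar\tau_4/(N^4\log^2M))^{1/5}\big)$.

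*Remark 2.* The corresponding bound for GMC has a factor $1+\epsilon$ on the second term and $(1+\epsilon)^3/\log^2(1+2\epsilon)$ on the third. Its threshold must therefore be tuned to the delay. Theorem 4 has no such parameter, and its delay term decreases with the batch size even without local overlap.

### 4.2 Proof outline and the role of unseen responses

The following picture explains the constant $1/8$. Suppose the sampled ratios average to $t<1$. This may be chance. It may also mean that the current policy puts mass $1-t$ on responses that the behavior policy almost never produces. In the second case, (2) with $\epsilon=0$ limits the total weight to about $\sqrt t$.

A sample-based rule cannot distinguish the two cases. The average ratio has variance $\chi^2/M$, so its square root has mean about $1-\chi^2/(8M)$. The proof of Theorem 1 makes this precise by a change of measure.

To first order, the product in (4) divides the raw weights by that square root. Its leave-one-out form makes the multiplier independent of the response it multiplies, which removes the first-order bias. The product form also gives an exact formula for the second moment.

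### 4.3 Comparison with GMC-GRPO

**Proposition 2 (Limits of the capped class).** *GMC minimizes $\beta$ within the capped class. Every rule in this class satisfies*

$$\epsilon+2\beta\ge\frac1{2B}\sum_b\mathbb E|\bar\rho_b-1|.$$

*Moreover, for each $0<\epsilon\le1$ there is a configuration at which every rule in the class has*

$$\beta\ge\max\Big\{\frac{\chi^2}{12G\epsilon},\ \frac{D}{10\log(1+2G\epsilon)}\Big\}.$$

The proof is in Appendix F. For a fixed pair of distinct policies, the first bound has order $G^{-1/2}$ by the central limit theorem, whereas the optimum has order $1/(BG)$. The second bound shows that the dependence on $\epsilon$ in (3) is tight. For $0<\epsilon\le1$, we obtain the following comparison.

| Rule | Worst-case $(\beta/D)^2$ | $\epsilon$ needed for zero bias if $\lvert\rho-1\rvert\le\delta\le1$ |
|---|---|---|
| TIC-GRPO | $O(\epsilon^{-4})$ | $\delta$ |
| GMC, the best capped rule | $\Theta(\epsilon^{-2})$ for fixed $G$ | $\delta$ |
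| Best sample-based rule | $\Theta(1/\log^2M)$, also at $\epsilon=0$ | $(1+o(1))\,\delta^2/(4M)$ |

*Remark 3 (Individual truncation).* The truncated weights $W_i=\min\{\rho_i,1+M\epsilon\}/M$, of the kind studied by Ionides (2008), are also $\epsilon$-stable. In (2), the diagonal terms contribute at most $\frac{1+M\epsilon}{M}\mathbb E_\pi v^2$ and the others at most $\frac{M-1}M\mathbb E_\pi v^2$. The bias is $\mathbb E_\mu(\rho-1-M\epsilon)_+\le\chi^2/(4M\epsilon)$. At equal second-moment guarantees, vanishing bias for large groups therefore does not require group-level capping. At $\epsilon=0$, however, truncation loses the full total variation distance between the policies.

## 5 Conclusions and Limitations

The optimal tradeoff between second-moment inflation and bias is additive, and product weighting attains it. The capped class is confined to a multiplicative tradeoff in the worst case.

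Our lower bounds concern the bias of one update under the guarantee (2). They do not show that the dependence on $N$ or $\bar\tau_4$ in Theorem 4 is optimal, and they do not address variance-based criteria. For $\epsilon$ of constant order, the truncation in Remark 3 already has the optimal worst-case order, so the gain from product weighting is in the small-$\epsilon$ regime. The stability proof uses $G\ge3$. We have not tested the rule in training.

## References

- S. Agapiou, O. Papaspiliopoulos, D. Sanz-Alonso and A. M. Stuart. Importance sampling: intrinsic dimension and computational cost. *Statistical Science*, 2017.
- A. Block and Y. Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. arXiv:2302.04658, 2023.
- K. C. Border. Implementation of reduced form auctions: a geometric approach. *Econometrica*, 1991.
- L. D. Brown and M. G. Low. A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics*, 1996.
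- S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Annals of Applied Probability*, 2018.
- Y.-K. Che, J. Kim and K. Mierendorff. Generalized reduced-form auctions: a network-flow approach. *Econometrica*, 2013.
- Q. He, R. Jin, J. Luo, S. Zou and Y. Liang. Asynchronous LLM post-training: group-mass capping and convergence analysis. arXiv:2610.01896, 2026.
- Z. Hu et al. Towards optimal multi-draft speculative decoding. *ICLR*, 2025.
- E. L. Ionides. Truncated importance sampling. *Journal of Computational and Graphical Statistics*, 2008.
- S. Khan and J. Ugander. Adaptive normalization for IPW estimation. *Journal of Causal Inference*, 2023.
- R. Li, D. Lu and L. Gao. Refresh or reweight? Two kinds of training-inference mismatch in LLM reinforcement learning. arXiv:2612.02058, 2026.
- L. Pang, J. Luo and R. Jin. TIC-GRPO: provable and efficient optimization for reinforcement learning from human feedback. arXiv:2508.02833, 2025.
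- Z. Shao et al. DeepSeekMath: pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300, 2024.
- S. Shin, J. Pang and K.-S. Jun. Uniform Race: parameter-free approximate rejection sampling. arXiv:2609.34639, 2026.

## A Related Work

**Normalized and truncated weights.** Self-normalized importance sampling has bias $O((1+\chi^2)/M)$ (Agapiou et al., 2017). The sampler of Shin et al. (2026) has exponentially small error for bounded ratios. Both always assign total weight one, so neither is $\epsilon$-stable for any finite $\epsilon$. To see this, take $v$ to be the indicator of a set with $\mu$-mass near one and $\pi$-mass near zero.

Khan and Ugander (2023) study interpolations between ordinary and self-normalized weights, following Trotter and Tukey. To first order, (4) lies midway between the two. Li et al. (2026) show that truncation is essentially optimal among individually bounded weights.

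**Lower bounds.** The change-of-measure step in Theorem 1 is the one behind the Hammersley–Chapman–Robbins bound and the constrained risk inequality of Brown and Low (1996). The comparison of $D$ with $\log M$ appears in Chatterjee and Diaconis (2018). Block and Polyanskiy (2023) obtain the rate $D/\log M$ for selecting one sample, and Corollary 2 uses their two-point construction.

**Selection from a sample.** Border (1991) characterized the possible distributions of one selected sample, and Che et al. (2013) gave a network-flow proof. Related formulas appear in speculative decoding (Hu et al., 2025). Theorem 3 uses this flow argument. Its new part is the equivalence between (2), for arbitrary signed weights, and Border's condition applied to $\nu^2/((1+\epsilon)\pi)$.

## B Proofs of the Lower Bounds

**Proof of Theorem 1.**

*Step 1: tilt the behavior distributions.* Let $f=\sqrt{1+(\rho-1)/M}$, and define

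$$Z_b=\mathbb E_{\mu_b}[1/f],\qquad\tilde\mu_b=\frac{\mu_b}{Z_bf},\qquad t_b=\mathbb E_{\tilde\mu_b}\rho.$$

Since $1/f$ is a decreasing function of $\rho$, its covariance with $\rho$ is nonpositive. Hence $0<t_b\le1$. Moreover,

$$\mathbb E_{\mu_b}f=Z_b\,\mathbb E_{\tilde\mu_b}f^2,\qquad \mathbb E_{\tilde\mu_b}f^2=1-\frac{1-t_b}M.\tag{6}$$

Write $\bar t=\frac1B\sum_bt_b$ and $X=\sum_iW_i$. Let $\tilde{\mathbb E}$ denote expectation when the responses are drawn from the $\tilde\mu_b$ and the rule is given the original ratios $\rho(y_i)$.

*Step 2: hide the missing mass.* For $0<\zeta<1$, add a new response $*_b$ to each group. On $\mathcal Y_b$, set $\mu_b'=(1-\zeta)\tilde\mu_b$ and $\pi_b'=\rho\mu_b'$. Give $*_b$ the remaining masses, which are $\zeta$ and $1-(1-\zeta)t_b$. Both are positive, so this is a configuration, and its ratios on $\mathcal Y$ are unchanged.

Apply (2) at this configuration with $v=\mathbf 1_{\mathcal Y}$. Keeping only the event that no new response is sampled gives

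$$(1-\zeta)^M\,\tilde{\mathbb E}X^2\le(1+\epsilon)(1-\zeta)\bar t.$$

Letting $\zeta\to0$ yields $\tilde{\mathbb E}X^2\le(1+\epsilon)\bar t$.

*Step 3: change measure.* The density of the original sample with respect to the tilted one is $\prod_iZ_{b(i)}f(y_i)$, where $b(i)$ is the group of $i$. By Cauchy–Schwarz and (6),

$$(\mathbb EX)^2\le\tilde{\mathbb E}X^2\prod_iZ_{b(i)}^2\,\tilde{\mathbb E}f(y_i)^2\le\frac{(1+\epsilon)\,\bar t\,\Lambda^2}{\prod_i\big(1-(1-t_{b(i)})/M\big)}.$$

The denominator is at least $1-\sum_i(1-t_{b(i)})/M=\bar t$. Since $\mathbb EX=\nu(\mathcal Y)\ge1-\beta$, the first claim follows.

*Step 4: estimate the affinity.* The first claim and $\sqrt{1+\epsilon}\le1+\epsilon/2$ give $\epsilon+2\beta\ge2(1-\Lambda)$. Put $H=M\,\mathbb E_\mu(1-f)$, so that $\Lambda\le e^{-H}\le1/(1+H)$. Using $\mathbb E_\mu f^2=1$ and $(1+f)^2\le2(1+f^2)$,

$$H=\frac M2\mathbb E_\mu(f-1)^2=\mathbb E_\mu\frac{(\rho-1)^2}{2M(1+f)^2}\ge\mathbb E_\mu\frac{(\rho-1)^2}{8M+4(\rho-1)}.$$

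Since $M\ge3$, this is at least $\Delta/16$. Also $\Delta\le\mathbb E_\mu|\rho-1|\le2$. Hence $2(1-\Lambda)\ge2\Delta/(16+\Delta)\ge\Delta/9$.

If $\rho\le1+\delta$, then $H\ge\chi^2/(8M+4\delta)$ and $\chi^2=\mathbb E_\pi\rho-1\le\delta$. Hence $2(1-\Lambda)\ge2\chi^2/(8M+5\delta)\ge\chi^2/(4M+3\delta)$. ∎

**Proof of Proposition 1.** Fix $v:\mathcal Y\to[-1,1]$. Use $B$ equally likely prompts $x_b$, one for each group. The tokens are pairs $(y,\sigma)\in\mathcal Y_b\times\{\pm1\}$, with reward $R(1+\sigma)/2$. Vocabulary sizes can be equalized by splitting tokens into equally likely copies. For $\theta=(\phi,\psi)$, define

$$\pi_\theta(y,\sigma\mid x_b)=p_{b,\phi}(y)\,\frac{e^{\psi\sigma v(y)}}{2\cosh(\psi v(y))},\qquad p_{b,\phi}(y)\propto\pi_b(y)\,\rho(y)^{-\sin^2(c\phi)}.$$

The Hessian of $\log\pi_\theta$ is diagonal. Its $\psi$ entry lies in $[-1,0]$, and its $\phi$ entry is uniformly $O(c^2)$. For small $c>0$, the score is therefore $1$-Lipschitz.

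Take the current parameter to be $(0,0)$ and the behavior parameter to be $(\phi_0,0)$ with $\sin^2(c\phi_0)=1$. Under these parameters $y$ has law $\pi_b$ and $\mu_b$ respectively, and $\sigma$ is an independent fair sign. The ratio is $\rho(y)$, the current score is $(0,\sigma v(y))$, and $\nabla J=(0,\frac R2\mathbb E_\pi v)$.

For part 1, averaging over the signs gives $\mathbb Eg=(0,\frac R2\sum_y\nu(y)v(y))$. Choose $v=\operatorname{sign}(\nu-\pi)$.

For part 2, realize the given configuration with $v=1$. Realize the configuration of Step 2 with $v=\mathbf 1_{\mathcal Y}$, so that its mean squared score is $(1-\zeta)\bar t$. Responses in $\mathcal Y$ carry the same ratios, rewards and scores in both realizations. Steps 2 and 3 therefore apply with $X=2\|\hat g\|/R$, treating the signs as randomization. ∎

## C Analysis of Product Weighting

Throughout this section, $m_i=\mathbb Ez_i\in(0,1]$.

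**Proof of Theorem 2(1).** Define $\alpha_i$ by

$$\frac1{1-\alpha_i}=\mathbb Eh_i^2=\frac{M-m_i}{M-1}.$$

Then $0\le\alpha_i<1/M$ and $m_i(1-\alpha_i)=1-M\alpha_i$. Put

$$\Pi_i=\prod_{j\ne i}(1-\alpha_j)^{-1},\qquad x_i=\sum_{j\ne i}\alpha_j<1,\qquad v_i=v(y_i),\qquad\xi_i=\mathbb E[q_ih_iv_i].$$

By independence,

$$M^2\,\mathbb E\Big(\sum_iW_i^{\rm P}v_i\Big)^2=\sum_i\Pi_i\,\mathbb E[q_i^2v_i^2]+\sum_{i\ne j}\Pi_i(1-\alpha_j)\,\xi_i\xi_j.$$

Let $u_i=\mathbb E[q_i^2h_i^2v_i^2/z_i]$. Cauchy–Schwarz gives $\xi_i^2\le m_iu_i$, so $\xi_i\xi_j\le\frac12(u_im_j+u_jm_i)$. The coefficient $\Pi_i(1-\alpha_j)$ is symmetric in $i$ and $j$. The right side above is therefore at most

$$\sum_i\Pi_i\,\mathbb E\Big[\frac{q_i^2v_i^2}{z_i}\big(z_i+h_i^2(M-1-Mx_i)\big)\Big]=M\sum_i\mathbb E\Big[z_iv_i^2\,\frac{\Pi_i(1-x_i+d_ix_i)}{1+4d_i^2}\Big].\tag{7}$$

The equality uses $z_i=1+(M-1)d_i$ and $h_i^2=1-d_i$.

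We claim that the last fraction is at most one. This is clear if $x_i=0$, so assume $x_i>0$. The value $\alpha_j$ depends only on the group of $j$. Since $G\ge3$, each group has at least two indices other than $i$. Thus $\alpha_j\le x_i/2$ for all $j\ne i$.

Concavity now gives $\log(1-\alpha_j)\ge\frac{2\alpha_j}{x_i}\log(1-x_i/2)$. Summing over $j\ne i$ yields $\Pi_i\le(1-x_i/2)^{-2}\le4$. Also,

$$1-x_i+d_ix_i=(1-x_i/2)^2+d_i^2-(d_i-x_i/2)^2\le(1-x_i/2)^2+d_i^2.$$

Multiplying by $\Pi_i$ proves the claim. Hence (7) is at most $M\sum_i\mathbb E[\rho_iv_i^2]=M^2\mathbb E_\pi v^2$, which is $0$-stability.

For the total weight, put $k_j=z_j/(2M)\le1/2$. Then $h_j=\sqrt{M/(M-1)}\sqrt{1-2k_j}\le\sqrt{M/(M-1)}\,(1-k_j)$, so

$$\sum_iW_i^{\rm P}\le2\sqrt e\sum_ik_i\prod_{j\ne i}(1-k_j).$$

The last sum is the probability of exactly one success in independent trials with success probabilities $k_j$. It is at most the probability of an odd number of successes, which is $\frac12\big(1-\prod_j(1-2k_j)\big)\le\frac12$. ∎

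**Proof of Theorem 2(2).** Let $\lambda_i=\prod_{j\ne i}\mathbb Eh_j$, which is constant on each group. For $c>0$, independence and $\mathbb Eq_i\le1$ show that the rule $cW^{\rm P}$ has bias

$$\beta=\frac1M\sum_i\mathbb E|c\lambda_iq_i-\rho_i|\le\mathbb E_\mu(\rho-q)+\frac1M\sum_i|c\lambda_i-1|.\tag{8}$$

Put $a=\mathbb E_\mu(\rho-M)_+=\frac1M\sum_i(1-m_i)$. Then $\Delta=a+(M-1)\mathbb E_\mu d^2$. Since $z-q\le2zd^2$, the first term of (8) is at most $a+2M\,\mathbb E_\mu d^2$.

The identity $h=1-\frac d2-\frac12(1-h)^2$ gives

$$\mathbb Eh_j=1+\frac{1-m_j}{2(M-1)}-\gamma_j,\qquad\gamma_j=\frac12\mathbb E\frac{d_j^2}{(1+h_j)^2}\le\frac12\mathbb Ed_j^2\le\frac12.\tag{9}$$

Using $e^{x/2}\le1+x$ on $[0,1]$, we obtain

$$1-\sum_{j\ne i}\gamma_j\le\lambda_i\le1+\frac1{M-1}\sum_{j\ne i}(1-m_j).$$

For $c=1$, the second term of (8) is thus at most $a+\frac{M-1}2\mathbb E_\mu d^2$. Since $2M\le3(M-1)$, the two terms sum to at most $\frac72\Delta$.

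The bound $\Delta\le\chi^2/(M-1)$ is immediate. For the other bound, let $\varphi(u)=u\log u-u+1$, so that $D=\mathbb E_\mu\varphi(\rho)$. We use three facts:

- $\varphi(u)/(u-1)^2$ decreases, because $\varphi''$ decreases.
- $\varphi(u)/(u-1)$ increases for $u>1$, because $\varphi$ is convex.
- $\varphi(M)=\int_1^M\log u\,du\ge\frac12(M-1)\log M$, because $\log$ is concave.

Comparing $u$ with $M$ gives $\varphi(u)\ge\frac{\log M}2\cdot\frac{(u-1)^2}{\max\{M,u\}-1}$ for all $u>0$. Hence $\Delta\le2D/\log M$. ∎

**Proof of Theorem 2(3).** Let $\omega=(1+\delta)/M\le1/2$ and $x=\chi^2/(8M)$. Since $\chi^2\le\delta$, we have $x\le\omega/8$. Here $z=\rho$, $m_j=1$ and $|d|\le2\omega$. By (9),

$$\Gamma:=\sum_j\gamma_j=x(1+O(\omega)),\qquad|\lambda_i-(1-\Gamma)|\le\gamma_i+\Gamma^2.$$

The average of $\gamma_i+\Gamma^2$ over $i$ is $O(\omega x)$. Likewise, $\mathbb E_\mu(\rho-q)\le2(1+\delta)\chi^2/(M-1)^2=O(\omega x)$.

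Since $\epsilon\le2x$, we have $\sqrt{1+\epsilon}=1+\epsilon/2+O(x^2)$. Substituting $c=\sqrt{1+\epsilon}$ in (8) gives $\beta\le x-\epsilon/2+O(\omega x)$. ∎

**Proof of Corollary 1.** Let $I=[(1-\delta)_+,\,1+\delta]$. The mean-one distribution on the endpoints of $I$ has variance $V=\delta\min\{\delta,1\}$. Configurations with ratios in $I$ can therefore have $\chi^2$ arbitrarily close to $V$. Theorem 1 gives $\epsilon\ge V/(4M+3\delta)$.

For the upper bound, regard $h$ and $q$ as functions of $\rho$. Let $\ell$ be the chord of the concave function $h$ over $I$, and put $\Psi=1+4\delta^2/(M-1)^2$. On $I$, replace $h$ by $\ell$ and $q$ by $\rho/\sqrt\Psi$. Leave both unchanged elsewhere.

The resulting weights lie between $0$ and $W_i^{\rm P}$. They are therefore $0$-stable, by (2) applied to $|v|$. Multiply them by $K=\sqrt\Psi\,\ell(1)^{-(M-1)}$ to obtain a $(K^2-1)$-stable rule. When all ratios lie in $I$, this rule is

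$$W_i=\frac{\rho_i}M\prod_{j\ne i}\frac{\ell(\rho_j)}{\ell(1)}.$$

Each factor in the product has mean one because $\ell$ is affine. Hence $\beta=0$.

Applying (9) to the endpoint distribution gives $\ell(1)=1-\frac V{8M^2}(1+O(\omega))$. Since $\delta^2\le(1+\delta)V$, we also have $\Psi=1+O(\omega V/M)$. Thus $K^2-1=\frac V{4M}(1+O(\omega))$.

In the capped class, $\beta=0$ forces $w_i=1$ almost surely. There are configurations at which all ratios in a group equal $1+\delta$ with positive probability, so $\epsilon\ge\delta$ is necessary. GMC shows that it is sufficient. ∎

## D Rules That Know the Configuration

Write $\kappa=1+\epsilon$.

**Lemma 1 (Flow form of Border's theorem).** *For every $p:\mathcal Y\to[0,\infty)$, one can randomly select at most one response from the mini-batch so that $y$ is selected with probability $p'(y)\le p(y)$ and*

$$p(\mathcal Y)-p'(\mathcal Y)=\max_S\{p(S)-\operatorname{hit}(S)\}.$$

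*Proof.* Join a source to each possible mini-batch, with capacity equal to its probability. Join each mini-batch to the responses it contains, with infinite capacity. Join each response $y$ to a sink, with capacity $p(y)$. The minimum cut has value $\min_S\{\operatorname{hit}(S)+p(\mathcal Y\setminus S)\}$. Take a maximum flow, and divide the flow leaving each mini-batch by its probability. This gives the selection probabilities. ∎

**Proof of Theorem 3.** For necessity, take $v=\mathbf 1_S\,\nu/\pi$ and let $Q=\sum_{y\in S}\nu(y)^2/\pi(y)$. The variable $\sum_iW_iv(y_i)$ has mean $Q$ and vanishes unless the mini-batch meets $S$. Also $\mathbb E_\pi v^2=Q$. Cauchy–Schwarz and (2) give $Q^2\le\operatorname{hit}(S)\,\kappa Q$, which implies (5).

For sufficiency, apply Lemma 1 to $p=\nu^2/(\kappa\pi)$. By (5), $p'=p$. Give the selected response $y$ the weight $\nu(y)/p(y)$, and give all others weight zero. The mean measure is $\nu$. The second moment is $\sum_{y:\,p(y)>0}\nu(y)^2v(y)^2/p(y)\le\kappa\,\mathbb E_\pi v^2$.

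For the bias, (5) and Cauchy–Schwarz give

$$\nu(S)\le\sqrt{\pi(S)\,\kappa\operatorname{hit}(S)}\le\tfrac12\big(\pi(S)+\kappa\operatorname{hit}(S)\big).$$

Hence $\beta\ge F/2$. Conversely, apply Lemma 1 to $p=\pi/\kappa$ and give the selected response weight $\kappa$. Then $\nu=\kappa p'\le\pi$ and $\beta=F$. The second moment is $\kappa\sum_y\nu(y)v(y)^2\le\kappa\,\mathbb E_\pi v^2$. ∎

**Proof of Corollary 2.** Fix $0<a<1$. In each group use two responses, one of which has probability $a$ under $\pi_b$ and $a/(2\kappa M)$ under $\mu_b$. Let $S$ collect these responses. Then $\operatorname{hit}(S)\le a/(2\kappa)$, so $F\ge a/2$ and $\beta\ge a/4$.

The ratio is $2\kappa M$ on $S$ and below one elsewhere. Therefore $D\le a\log(2\kappa M)$ and $\chi^2=\mathbb E_\pi\rho-1\le2a\kappa M$. These give both bounds, and $D\to0$ as $a\to0$. ∎

## E Convergence Analysis of Product Weighting

We use three results of He et al. (Lemmas 1–3), all valid under Assumption 1.

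- **Descent.** If $b_n=\mathbb E[g_n\mid\mathcal F_n^-]-\nabla J(\theta_n)/T$, then
$$\frac1N\sum_{n<N}\mathbb E\|\nabla J(\theta_n)\|^2\le\frac{2T(J^\star-\mathbb EJ(\theta_0))}{\eta N}+\frac{T^2}N\sum_{n<N}\Big[\eta RL(2\log|\mathcal A|+1)\,\mathbb E\|g_n\|^2+\mathbb E\|b_n\|^2\Big].$$
- **Scores.** $\mathbb E_\pi\|s\|^2\le2LT\log|\mathcal A|$ and $\|s\|\le T\sqrt{2L\log\mathcal C}$.
- **Divergence.** For every prompt, $D_{\rm KL}(\pi_\theta\|\pi_{\theta'})\le\frac{TL}2\|\theta-\theta'\|^2$.

Both the weight and the advantage of a response depend on the other responses. The next lemma shows that this causes no additional bias.

**Lemma 2 (Leave-one-out baselines).** *Suppose $W_i=\frac1Mq(\rho_i)\prod_{j\ne i}h(\rho_j)$, where $h\ge0$ and $\mathbb Eh(\rho_j)>0$. Then, at a fixed configuration,*

$$\|\mathbb Eg-\mathbb Eg^{\rm IS}\|\le R\sqrt{2L\log\mathcal C}\;\beta.$$

*Proof.* Let $\tilde r_b=\mathbb E_{\mu_b}[hr]/\mathbb E_{\mu_b}h\in[0,R]$. For distinct $i,j$ in group $b$, independence gives $\mathbb E[W_is_ir_j]=\tilde r_b\,\mathbb E[W_is_i]$. Therefore

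$$\mathbb Eg=\frac1T\sum_b\sum_{y\in\mathcal Y_b}\nu(y)\,s(y)\,\big(r(y)-\tilde r_b\big).$$

Since $\mathbb E_{\pi_b}s=0$, the same expression with $\pi$ in place of $\nu$ equals $\mathbb Eg^{\rm IS}$. Subtract the two and apply the score bound. ∎

In particular, the rule of Corollary 1 gives an exactly unbiased gradient under local overlap.

**Proof of Theorem 4.** Condition on $\mathcal H_n$. If the weights are applied group by group, the following bounds hold for each group and pass to the average by convexity.

Since $|\widehat A_i|\le R$, Theorem 2(1) with $v=\|s\|$ gives

$$\mathbb E\|g_n\|^2\le V_2:=\frac{2LR^2\log|\mathcal A|}T,\qquad\|g_n\|^2\le V_\infty:=2eLR^2\log\mathcal C.$$

Let $D_n^{(b)}$ be the KL divergence for group $b$. Lemma 2 applies because $\rho_j<M$ with positive probability. Combining it with Theorem 2(2) and Jensen's inequality,

$$\mathbb E\|b_n\|^2\le\frac{98R^2L\log\mathcal C}{\log^2M}\cdot\frac1B\sum_b\mathbb E\big(D_n^{(b)}\big)^2.$$

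We now follow the drift argument of He et al. We have $\|\theta_n-\theta_{n-t}\|^2\le\eta^2t^2V_\infty$ surely, and $\mathbb E\|\theta_n-\theta_{n-t}\|^2\le\eta^2t^2V_2$. The divergence bound and the last part of Assumption 1 give

$$\mathbb E\big[(D_n^{(b)})^2\mid\tau_n^{(b)}=t\big]\le\frac{T^2L^2}4\eta^4t^4V_\infty V_2=e\,TL^4R^4\log|\mathcal A|\log\mathcal C\;\eta^4t^4.$$

Substituting into the descent inequality and using $98e<267$ proves the bound.

Under local overlap, $\varphi''\ge1/(1+\delta)$ on the range of $\rho$, so $\chi^2\le2(1+\delta)D$. Theorem 2(2) then gives $\beta\le7(1+\delta)D/(M-1)$, which proves the last claim. ∎

## F Limits of the Capped Class

**Proof of Proposition 2.** In the capped class $\nu\le\pi$, so $\beta$ equals the expected removed mass. The cap forces

$$\beta\ge\frac1B\sum_b\mathbb E(\bar\rho_b-1-\epsilon)_+,$$

with equality for GMC. Using $2x_+=|x|+x$ and $\mathbb E\bar\rho_b=1$, we get

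$$\epsilon+2\beta\ge\frac1B\sum_b\mathbb E|\bar\rho_b-1-\epsilon|.$$

The first inequality of the proposition follows because $\mathbb E|X-\mathbb EX|\le2\,\mathbb E|X-c|$ for every constant $c$.

For the second, let $p=1/(4G)$. In every group, let the ratio be $1+2G\epsilon$ with probability $p$, and $\rho_-=1-\frac{\epsilon}{2(1-p)}$ otherwise. Its mean is one, and $\rho_-\ge1-4\epsilon/7>0$.

A group contains a large ratio with probability at least $1-e^{-1/4}>1/5$. On that event,

$$\bar\rho_b-1\ge2\epsilon-\frac{G-1}G\cdot\frac\epsilon{2(1-p)}\ge\frac{3\epsilon}2.$$

Hence $\beta\ge\epsilon/10$. On the other hand, $\chi^2=G\epsilon^2/(1-p)\le\frac87G\epsilon^2$. Since $\mathbb E_\mu\log\rho\le0$ and $(1+2G\epsilon)\rho_-\ge1$,

$$D\le\mathbb E_\mu[(\rho-1)\log\rho]=\frac\epsilon2\log\frac{1+2G\epsilon}{\rho_-}\le\epsilon\log(1+2G\epsilon).$$

Comparing these two estimates with $\beta\ge\epsilon/10$ completes the proof. ∎
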